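\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pb}{\bar{\mathbb P}}
\newcommand{\Ps}{\mathbb P^{\star}}
\newcommand{\Pc}{\mathbb P^{\circ}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\df}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Integral Test for Guided Proposals\\ of Infinite-Dimensional Diffusion Bridges}
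\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve a semilinear SPDE with additive noise and a bounded Lipschitz nonlinearity $F$, and condition it on a finite-dimensional observation $LX_T=y$. Pieper-Sethmacher, van der Meulen and van der Vaart sample this bridge with a guided process, assuming that the observed covariance $R_t$ of the linear equation satisfies $\|R_t^{-1}\|\asymp t^{-1}$. We determine how far this rate can be relaxed. Their guided process is equivalent to the bridge, for every such $F$ and almost every $y$, if and only if $\int_0^T t\|R_t^{-1}\|\df t<\infty$. If the integral diverges, every guiding rule that does not use future values of $F$ is singular to the bridge for some $F$. We then consider one-dimensional reaction-diffusion equations with white noise on a subinterval, one nonnegative sensor and a nowhere affine $C_b^2$ reaction term. There, divergence rules out every linear auxiliary process whose drift operator is a bounded perturbation of the Laplacian, even one tuned to $F$ and $y$. For a sensor that vanishes like $\mathrm{dist}^{\beta}$ at the edge of the forced region, this happens exactly when $\beta\ge1/2$. A guide built from the nonlinear deterministic flow is equivalent to the bridge on both sides of the threshold.
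\end{abstract}

\noindent\textbf{Keywords.} Degenerate noise; Guided process; Infinite-dimensional diffusion bridge; Mutual singularity; Reaction-diffusion equation; Semilinear SPDE

\section{Introduction}

Let $X$ be the mild solution, in a separable Hilbert space $H$, of the \emph{stochastic partial differential equation (SPDE)}
\begin{equation}\label{eq:spde}
\df X_t=[AX_t+F(t,X_t)]\df t+Q^{1/2}\df W_t,\qquad X_0=x_0,
\end{equation}
where $A$ generates a semigroup $(S_t)_{t\ge0}$. Given a bounded linear map $L:H\to\R^k$, the \emph{diffusion bridge} is the process $X$ conditioned on $LX_T=y$. We denote its law by $\Ps_y$. Put
\[
L_t=LS_t,\qquad R_t=\int_0^tL_sQL_s^*\df s .
\]
Pieper-Sethmacher, van der Meulen and van der Vaart \cite{PMV}, building on \cite{PMV2}, sample the bridge by reweighting the \emph{guided process}
\begin{equation}\label{eq:guided}
\begin{split}
\df X^\circ_t&=[AX^\circ_t+F(t,X^\circ_t)+QG(t,X^\circ_t)]\df t+Q^{1/2}\df W_t,\\
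G(t,x)&=L_{T-t}^*R_{T-t}^{-1}(y-L_{T-t}x),
\end{split}
\end{equation}
whose law we denote by $\Pc_y$. The guiding term is explicit, affine in the state and the same for all $F$. Their absolute continuity theorem \cite[Theorem 3.4]{PMV} concerns bounded Lipschitz $F$ and has two further hypotheses. One is a uniform comparison between the densities of the observation under the linear and the nonlinear equation. The other, which they describe as crucial, is the rate
\begin{equation}\label{eq:linearrate}
\|R_t^{-1}\|\asymp t^{-1}.
\end{equation}
Since $R_t/t\to LQL^*$ as $t\downarrow0$, condition \eqref{eq:linearrate} says that $LQL^*$ is invertible. It fails whenever a sensor lies outside the region in which the noise acts. We ask how far into this degenerate regime the method can be carried.

For ordinary stochastic differential equations, guided proposals were developed in \cite{DH,SMZ}. Bierkens, van der Meulen and Schauer \cite{BMS} treat degenerate noise by choosing a linear auxiliary process whose drift matches the true drift in the smooth components. Their sufficient conditions include a bound on transition densities. Other results assume that the nonlinearity lies in the range of the noise, see \cite{GM} for SPDEs and \cite{vdM} for a recent degenerate model in finite dimensions. With observation noise, as in \cite{PAM}, the guiding term has no singularity. We know of no earlier necessary and sufficient condition on $(A,Q,L)$, and of no earlier lower bound that covers a whole class of guides for an SPDE bridge.

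\subsection{Contribution}

The answer is governed by the number
\begin{equation}\label{eq:I}
\calI=\int_0^Tt\,\|R_t^{-1}\|\df t .
\end{equation}
All statements below hold for Lebesgue almost every $y$.

If $\calI<\infty$, then $\Ps_y$ and $\Pc_y$ are equivalent for every bounded Lipschitz $F$, with the likelihood ratio of \cite{PMV} (Theorem \ref{thm:upper}). Neither of the two hypotheses above is needed. If $\calI=\infty$, no change of the guiding term can restore this conclusion unless it uses future values of $F$ (Theorem \ref{thm:causal}). The critical rate is therefore $t^{-2}$. The rates between $t^{-1}$ and $t^{-2}$ do not occur in finite dimensions, but they do occur for the heat equation.

One may still hope to treat a given $F$ by a well-chosen linear auxiliary process, as in \cite{BMS}. We test this on reaction-diffusion equations on an interval, with localised white noise, one nonnegative sensor and a reaction term $f\in C_b^2$. If $\calI=\infty$ and $f$ is nowhere affine, every auxiliary process whose drift operator is a bounded perturbation of $A$ gives a singular proposal (Theorem \ref{thm:linear}). On the other hand, replacing $L_{T-t}x$ in \eqref{eq:guided} by the forecast of the nonlinear deterministic equation gives an equivalent proposal wherever the sensor is placed (Theorem \ref{thm:flow}). For nonconstant analytic $f$ we find exactly how many Picard iterations of this forecast are needed (Theorem \ref{thm:picard}). If the sensor is at positive distance from the noise, no finite number is enough.

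The proofs rest on the fact that the guided processes, as $y$ varies, are the exact bridges of a single process with an explicit drift (Proposition \ref{prop:mix}). This is a computation in conditionally Gaussian filtering \cite{LS}. For Brownian motion the drift is a Hardy transform of the kind studied by Jeulin and Yor \cite{JY}. The question of when a family of pinned diffusions consists of bridges of one process is considered in \cite{HR}. Guides that re-solve the deterministic equation from the current state have been used numerically in finite dimensions, see \cite{WGBS}.

\subsection{Outline}

Section \ref{sec:prelim} fixes the framework and proves the bridge identity. The results are stated in Section \ref{sec:main} and applied to concrete sensors in Section \ref{sec:examples}. Sections \ref{sec:pf-upper} to \ref{sec:pf-linear} contain the proofs.

\subsection{Frequently used notation}

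Whenever $t$ denotes the running time, we write $\tau=T-t$. We put $K_r=L_rQ^{1/2}$, so that $R_r'=K_rK_r^*$. The map $r\mapsto L_r^*$ is norm continuous, because $L$ has finite rank. The centred normal density with covariance $R$ is $\varphi_R$. Equivalence and mutual singularity of measures are written $\sim$ and $\perp$, and $\KL$ is relative entropy. Constants $C$ are deterministic and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mild solutions and controls}

The next assumption is in force throughout.

\begin{assumption}\label{ass:basic}~
\begin{itemize}
\item[(i)] $A$ generates a strongly continuous semigroup, and $Q$ is bounded, symmetric and nonnegative.
\item[(ii)] $Q_t=\int_0^tS_sQS_s^*\df s$ is trace class, and $\int_0^tS_{t-s}Q^{1/2}\df W_s$ has continuous paths in $H$.
\item[(iii)] $F:[0,T]\times H\to H$ is continuous, bounded by $C_F$, and Lipschitz in $x$ uniformly in $t$.
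\item[(iv)] $R_t$ is invertible for $0<t\le T$.
\end{itemize}
\end{assumption}

Part (iv) is needed to write down \eqref{eq:guided}. We work on $\Omega=C([0,T);H)$, with coordinate process $X$ and filtration $(\calF_t)_{t<T}$, and put $X_T=\lim_{t\uparrow T}X_t$ where the limit exists. The law of the solution of \eqref{eq:spde} is $\P$, and $(\Ps_y)$ is a regular conditional distribution of $\P$ given $LX_T$. We take $W$ to be cylindrical on the closure $U$ of the range of $Q^{1/2}$. The weak form of \eqref{eq:spde} then expresses $W$ as an adapted functional of $X$.

A \emph{control} is a progressively measurable $U$-valued process $u$, locally square integrable on $[0,T)$, such that
\[
\calE_t(u)=\exp\Big(\int_0^t\ip{u_s}{\df W_s}-\frac12\int_0^t|u_s|^2\df s\Big),\qquad t<T,
\]
is a $\P$-martingale. By Fernique's theorem and Novikov's criterion on short intervals, it suffices that
\begin{equation}\label{eq:growth}
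|u_t|\le C_S\big(1+\sup_{s\le t}|X_s|\big),\qquad t\le S<T .
\end{equation}
A control defines a unique law $\P^u$ on $\Omega$ with density $\calE_t(u)$ on each $\calF_t$. Under $\P^u$ the process $W^u=W-\int u\df t$ is a cylindrical Wiener process, and $X$ solves \eqref{eq:spde} with the extra drift $Q^{1/2}u$. The law $\Pc_y$ corresponds to $u_t=Q^{1/2}G(t,X_t)$.

We use two standard facts. The second is a variant of Jeulin's lemma \cite{J}.

\begin{lemma}\label{lem:dich}
Let $u,u'$ be controls. If $\int_0^T|u-u'|^2\df t$ is almost surely finite under both $\P^u$ and $\P^{u'}$, then $\P^u\sim\P^{u'}$. If it is almost surely infinite under $\P^u$, then $\P^u\perp\P^{u'}$.
\end{lemma}

\begin{proof}
The density of $\P^{u'}$ with respect to $\P^u$ on $\calF_t$ is the stochastic exponential of a continuous local martingale with bracket $\int_0^t|u-u'|^2\df s$. Its limit is the density of the absolutely continuous part of $\P^{u'}$. This limit is positive exactly where the bracket stays finite, $\P^u$-a.s. The same holds with $u$ and $u'$ exchanged.
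\end{proof}

\begin{lemma}\label{lem:div}
Let $\mu$ be an infinite measure on $[0,T)$ that is finite on compact sets. Let $\Xi\ge0$ be a measurable process, on any probability space, with
$\lim_{\delta\downarrow0}\limsup_{t\uparrow T}\Pr(\Xi_t\le\delta)=0$.
Then $\int\Xi\df\mu=\infty$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $B=\{\int\Xi\df\mu\le M\}$ has probability $p>0$. Choose $\delta>0$ and $t_0$ with $\Pr(\Xi_t\le\delta)\le p/2$ for $t\ge t_0$. Then $M\ge\int\E[\Xi_t\one_B]\,\mu(\mathrm dt)\ge\frac12\delta p\,\mu([t_0,T))=\infty$.
\end{proof}

\subsection{Guided processes as exact bridges}

A \emph{forecast} is a progressively measurable $\R^k$-valued process $m$ that obeys a bound of the form \eqref{eq:growth} and, under $\P$, is a continuous semimartingale on $[0,T)$ with $m_0$ deterministic and $m_t\to LX_T$ almost surely. It defines the controls
\begin{equation}\label{eq:uy}
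u^y_t=K_\tau^*R_\tau^{-1}(y-m_t),\qquad y\in\R^k .
\end{equation}
We abbreviate $\P^{u^y}$ and $W^{u^y}$ to $\P^y$ and $W^y$. The forecast $m_t=L_\tau X_t$ gives $\P^y=\Pc_y$. The following processes do not depend on $y$:
\begin{equation}\label{eq:defs}
\begin{gathered}
D_t=m_t-m_0-\int_0^tK_{T-s}\df W_s,\qquad v_t=\int_0^tR_{T-s}^{-1}\df D_s,\\
\hat m_t=m_t-R_\tau v_t,\qquad \bar u_t=-K_\tau^*v_t,\qquad V_t=\ip{R_\tau v_t}{v_t}.
\end{gathered}
\end{equation}
Finally, put $g(y)=\varphi_{R_T}(y-m_0)$ and $Y_t=R_\tau^{-1/2}(y-\hat m_t)$.

\begin{proposition}\label{prop:mix}
Let $m$ be a forecast.
\begin{itemize}
\item[(a)] For $t<T$ and $y\in\R^k$,
\begin{equation}\label{eq:bayes}
g(y)\,\calE_t(u^y)=\calE_t(\bar u)\,\varphi_{R_\tau}(y-\hat m_t).
\end{equation}
In particular $\bar u$ is a control, and $\Pb:=\P^{\bar u}$ equals $\int\P^y\,g(y)\df y$.
\item[(b)] We have
\begin{equation}\label{eq:Y}
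Y_t=R_\tau^{1/2}\Big(R_T^{-1}(y-m_0)-\int_0^tR_{T-s}^{-1}K_{T-s}\df W^y_s\Big).
\end{equation}
Under $\P^y$ this process is bounded in $L^2$ and converges in law to a standard normal vector as $t\uparrow T$.
\item[(c)] Suppose that $V_t\to0$ $\P$-a.s., and that $\int_0^T|\bar u_t|^2\df t<\infty$ almost surely under both $\P$ and $\Pb$. Put $N=\lim_{t\uparrow T}\calE_t(\bar u)$. Then $LX_T$ has an almost everywhere positive density $\rho$ under $\P$, and for almost every $y$,
\begin{equation}\label{eq:RN}
\Ps_y\sim\P^y,\qquad\frac{\mathrm d\Ps_y}{\mathrm d\P^y}=\frac{g(y)}{\rho(y)}\,N^{-1}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
From \eqref{eq:defs} we get $\mathrm d\hat m_t=K_\tau(\mathrm dW_t-\bar u_t\df t)$. Moreover, $\hat u_t:=K_\tau^*R_\tau^{-1}(y-\hat m_t)$ equals $u^y_t-\bar u_t$. The function $(t,z)\mapsto\varphi_{R_\tau}(y-z)$ solves the backward equation of the martingale $\int K_{T-s}\df W_s$. It\^o's formula therefore gives
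\[
\varphi_{R_\tau}(y-\hat m_t)=g(y)\exp\Big(\int_0^t\ip{\hat u_s}{\df W_s-\bar u_s\df s}-\frac12\int_0^t|\hat u_s|^2\df s\Big).
\]
Multiplying by $\calE_t(\bar u)$ yields \eqref{eq:bayes}. As $u^y$ is affine in $y$, both sides are continuous in $y$, so the identity holds for all $y$ at once. Integration over $y$ completes (a).

Since $\frac{\mathrm d}{\mathrm dt}R_\tau^{-1}=R_\tau^{-1}K_\tau K_\tau^*R_\tau^{-1}$ and $\mathrm d\hat m_t=K_\tau(\mathrm dW^y_t+\hat u_t\df t)$, we have
\[
\mathrm d\big(R_\tau^{-1}(y-\hat m_t)\big)=-R_\tau^{-1}K_\tau\df W^y_t .
\]
This is \eqref{eq:Y}. The Wiener integral there has covariance $R_\tau^{-1}-R_T^{-1}$, and (b) follows.

In (c), Lemma \ref{lem:dich} gives $\P\sim\Pb$ and $\mathrm d\P=N^{-1}\df\Pb$. Because $V_t\to0$, we have $\hat m_t\to LX_T$ almost surely under $\P$, hence under $\Pb$, and hence under $\P^y$ for almost every $y$. By (b), $\hat m_t\to y$ in $\P^y$-probability. So $\P^y(LX_T=y)=1$ for almost every $y$. For measurable $B\subset\Omega$ and $B'\subset\R^k$ it follows that
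\[
\P(B\cap\{LX_T\in B'\})=\int_{B'}\E^y[N^{-1}\one_B]\,g(y)\df y .
\]
Thus $\rho(y)=g(y)\E^y[N^{-1}]$, and \eqref{eq:RN} holds.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The integral test}

The weight of \cite{PMV} is
\[
\Psi_t=\exp\Big(\int_0^t\ip{F(s,X_s)}{G(s,X_s)}\df s\Big),\qquad t<T .
\]
In the next theorem $g(y)=\varphi_{R_T}(y-L_Tx_0)$ and $c_0=C_F\sup_{t\le T}\|L_t\|$.

\begin{theorem}\label{thm:upper}
Suppose that $\calI<\infty$. Then $LX_T$ has an almost everywhere positive density $\rho$. For almost every $y$, the limit $\Psi_T=\lim_{t\uparrow T}\Psi_t$ exists in $\Pc_y$-probability, and
\[
\Ps_y\sim\Pc_y,\qquad\frac{\mathrm d\Ps_y}{\mathrm d\Pc_y}=\frac{g(y)}{\rho(y)}\,\Psi_T .
\]
Moreover, for every $p\ge1$,
\begin{equation}\label{eq:quant}
\int\KL(\Ps_y\,|\,\Pc_y)\,\rho(y)\df y\le c_0^2\,\calI,\qquad
\int\E^\circ_y[\Psi_T^p]\,g(y)\df y\le e^{p(p-1)c_0^2\calI}.
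\end{equation}
If also $\int_0^T\|R_t^{-1}\|^{1/2}\df t<\infty$, the integral in $\Psi_T$ converges absolutely $\Pc_y$-a.s.
\end{theorem}

For the converse it is enough to consider drifts $F\in C([0,T];H)$ that do not depend on the state. A \emph{causal rule} assigns to each such $F$ and each $y$ a control $u^{F,y}$ for the equation with drift $F$. We require that $u_t^{F,y}(\omega)$ is jointly measurable in $(F,y,t,\omega)$ and depends on $F$ only through its restriction to $[0,t]$. The dependence on $y$ and on the past of the path is otherwise arbitrary. The guide \eqref{eq:guided} is a causal rule. So is a guide that extrapolates $F$ from its present and past values.

\begin{theorem}\label{thm:causal}
Suppose that $\calI=\infty$. For every causal rule and every $\varepsilon>0$ there is an $F\in C([0,T];H)$ with $\sup_t|F(t)|\le\varepsilon$ such that, for the equation with drift $F$,
\[
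\P^{u^{F,y}}\perp\Ps_y\qquad\text{for almost every }y .
\]
\end{theorem}

Together the two theorems show that $\calI<\infty$ is necessary and sufficient for $\Pc_y\sim\Ps_y$ to hold for every admissible $F$ and almost every $y$.

\subsection{Reaction-diffusion equations with localised noise}

We now fix one autonomous nonlinearity and let the guide use full knowledge of it.

\begin{assumption}\label{ass:rd}
$H=L^2(0,\pi)$, $A$ is the Dirichlet Laplacian, and the following hold.
\begin{itemize}
\item[(i)] $Q$ is multiplication by $\one_O$, for a nonempty open interval $O\subset(0,\pi)$.
\item[(ii)] $F(t,x)=f\circ x$, where $f\in C^2(\R)$ and $f,f',f''$ are bounded.
\item[(iii)] $Lx=\ip wx$, where $w\in H$ is nonnegative and is bounded below by a positive constant on some nonempty open interval $J$.
\end{itemize}
\end{assumption}

Assumption \ref{ass:basic} then holds, with $U=L^2(O)$ and
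\[
R_t=\int_0^t\kappa_s^2\df s,\qquad\kappa_s=|\one_OS_sw|>0\quad(s>0).
\]
Let $\Phi_r(x)$ be the solution at time $r$ of the deterministic equation $\dot x=Ax+F(x)$ started at $x$.

\begin{theorem}\label{thm:flow}
Under Assumption \ref{ass:rd}, the process $m_t=\ip w{\Phi_{T-t}(X_t)}$ is a forecast that satisfies the hypotheses of Proposition \ref{prop:mix}(c). Hence, for almost every $y$, the process guided by
\[
L_{T-t}^*R_{T-t}^{-1}\big(y-L\Phi_{T-t}(x)\big)
\]
in place of $G(t,x)$ is equivalent to the bridge, with likelihood ratio \eqref{eq:RN}.
\end{theorem}

We call a control a \emph{linear guide} if it has the form
\begin{equation}\label{eq:linear}
u_t=\alpha_t+\eta_t\ip{w_t}{X_t},\qquad|w_t-S_\tau w|\le C\tau,
\end{equation}
where $\alpha_t,\eta_t\in U$ and $w_t\in H$ are deterministic, measurable and locally bounded on $[0,T)$. To see what this covers, take an auxiliary process
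\begin{equation}\label{eq:aux}
\mathrm dZ_t=[(A+B_t)Z_t+z_t]\df t+\tilde Q_t^{1/2}\df\tilde W_t,\qquad\sup_t\|B_t\|<\infty,
\end{equation}
with deterministic coefficients, for which $LZ_T$ given $Z_t=x$ has a density $\tilde g(t,x)$ at $y$ for all $t<T$. This law is normal with mean $\ip{w_t}x$ plus a constant. Duhamel's formula gives $|w_t-S_\tau w|\le C\tau$. So $Q^{1/2}\mathrm D_x\log\tilde g(t,X_t)$ is a linear guide. In particular, one may linearise $f$ along any deterministic path.

\begin{theorem}\label{thm:linear}
Let Assumption \ref{ass:rd} hold, let $f$ be affine on no interval, and suppose that $\calI=\infty$. Then there is a null set of $y$ outside which $\P^u\perp\Ps_y$ for every linear guide $u$.
\end{theorem}

The null set does not depend on $u$, so the coefficients in \eqref{eq:aux} may depend on $f$, $x_0$ and $y$ in any way.

The Picard iterates
\[
\Phi^0_r(x)=S_rx,\qquad\Phi_r^{n+1}(x)=S_rx+\int_0^rS_{r-s}F(\Phi^n_s(x))\df s
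\]
interpolate between \eqref{eq:guided} and Theorem \ref{thm:flow}. Let $\P_{n,y}$ be the law given by the control \eqref{eq:uy} with $m_t$ replaced by $\ip w{\Phi^n_\tau(X_t)}$. Thus $\P_{0,y}=\Pc_y$.

\begin{theorem}\label{thm:picard}
Let Assumption \ref{ass:rd} hold with $f$ real analytic and nonconstant, and let $n\ge0$. For almost every $y$, we have $\P_{n,y}\sim\Ps_y$ if $\int_0^Tt^{2n+1}R_t^{-1}\df t<\infty$, and $\P_{n,y}\perp\Ps_y$ otherwise.
\end{theorem}

\subsection{Remarks on assumptions}

Suppose that $A$ is bounded and $LQL^*e=0$ for some $e\ne0$. Then $|K_t^*e|=O(t)$, so $\ip{R_te}e=O(t^3)$ and $\calI=\infty$. In finite dimensions the test therefore reduces to \eqref{eq:linearrate}.

The integral $\calI$ also measures the cost of the method when it is finite. Suppose that $F$ is deterministic with $L_\tau F(t)=b$ for all $t$. The control of the bridge, found in Section \ref{sec:pf-causal}, then differs from that of \eqref{eq:guided} by $\tau K_\tau^*R_\tau^{-1}b$. Hence
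\[
\KL(\Ps_y\,|\,\Pc_y)=\frac12\int_0^Tt^2|K_t^*R_t^{-1}b|^2\df t=\int_0^Tt\,\ip{(R_t^{-1}-R_T^{-1})b}b\df t ,
\]
which should be compared with \eqref{eq:quant}.

Finally, removing the density hypothesis \cite[Assumption 3.3]{PMV} matters even under \eqref{eq:linearrate}. For $H=\R$, $A=0$ and $Q=L=F=1$, the ratio of the two densities is $\exp(y-x-\tau/2)$, which is unbounded in $x$. So that hypothesis fails here, and the sufficient condition for it in \cite[Lemma 3.6]{PMV} does not hold as stated in the March 2025 version. Theorem \ref{thm:upper} gives the intended equivalence, for almost every $y$, without it.

\section{Examples}\label{sec:examples}

The Dirichlet heat kernel $p_t(\xi,\xi')$ is the Gaussian kernel multiplied by the probability that a Brownian bridge stays in $(0,\pi)$. Hence, for $t\le T$,
\begin{equation}\label{eq:kernel}
c\,t^{-1/2}e^{-(\xi-\xi')^2/4t}\le p_t(\xi,\xi')\le(4\pi t)^{-1/2}e^{-(\xi-\xi')^2/4t}.
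\end{equation}
The upper bound holds everywhere. The lower bound holds, with some $c>0$, on any compact subset of $(0,\pi)$.

\begin{proposition}\label{prop:sensor}
Let $O=(0,a)$ with $a<\pi$.
\begin{itemize}
\item[(a)] If $w(\xi)=(\xi-a)^\beta\one_{(a,a')}(\xi)$ with $a<a'\le\pi$ and $\beta>-1/2$, then $R_t\asymp t^{\beta+3/2}$.
\item[(b)] If the support of $w$ has distance $d>0$ from $O$, then $R_t\le Ce^{-d^2/4t}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $z\in(0,a)$, the upper bound in \eqref{eq:kernel} gives
\[
S_tw(a-z)\le Ce^{-z^2/4t}\,t^{-1/2}\int_0^\infty e^{-s^2/4t}s^\beta\df s\le Ct^{\beta/2}e^{-z^2/4t}.
\]
For small $t$ and $z<\sqrt t$, the lower bound, integrated over $0<s<\sqrt t$, gives $S_tw(a-z)\ge ct^{\beta/2}$. Hence $\kappa_t^2\asymp t^{\beta+1/2}$.

(b) Here $\kappa_t^2\le Ct^{-1}e^{-d^2/2t}\le Ce^{-d^2/4t}$.
\end{proof}

\begin{example}[Michaelis--Menten reaction]
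Take $f(x)=\zeta_1x^2/(1+\zeta_2x^2)$ with $\zeta_1,\zeta_2>0$, the reaction term of the first experiment in \cite{PMV}, and restrict the noise to $O=(0,a)$. This $f$ satisfies the hypotheses of Theorems \ref{thm:flow} to \ref{thm:picard}. None of the sensors in Proposition \ref{prop:sensor} satisfies \eqref{eq:linearrate}. For almost every $y$ we obtain the following.
\begin{itemize}
\item If $\beta<1/2$, the guided process \eqref{eq:guided} is equivalent to the bridge, and its weight has moments of all orders. This includes a plain average over an interval adjacent to $O$.
\item If $\beta\ge1/2$, every linear guide is singular to the bridge. This includes a sensor weight that rises linearly from the edge of $O$. The $n$-th Picard guide is equivalent to the bridge exactly when $\beta<2n+1/2$.
\item If the sensor is at positive distance from $O$, all linear guides and all Picard guides are singular to the bridge.
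\end{itemize}
The guide of Theorem \ref{thm:flow} is equivalent to the bridge in all three cases.
\end{example}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}

Take $m_t=L_\tau X_t$. Applying $L_\tau$ to the mild formula gives $\mathrm dD_t=b_t\df t$, where $b_t=L_\tau F(t,X_t)$ and $|b_t|\le c_0$. So $m$ is a forecast, and $v$ is an ordinary integral defined on every path.

Fix $t_0<T$ and put $z_t=v_t-v_{t_0}$ for $t\ge t_0$. Then
\[
\frac{\mathrm d}{\mathrm dt}\ip{R_\tau z_t}{z_t}=-|K_\tau^*z_t|^2+2\ip{z_t}{b_t},\qquad|z_t|\le c_0\int_{t_0}^t\|R_{T-s}^{-1}\|\df s .
\]
Integrating and exchanging the order of integration, we obtain on every path
\begin{equation}\label{eq:energy}
|R_\tau^{1/2}z_t|^2+\int_{t_0}^t|K_{T-s}^*z_s|^2\df s\le2c_0^2\int_0^{T-t_0}r\|R_r^{-1}\|\df r .
\end{equation}
With $t_0=0$ this gives
\begin{equation}\label{eq:energy0}
V_t+\int_0^t|\bar u_s|^2\df s\le2c_0^2\,\calI .
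\end{equation}
Since $R_\tau^{1/2}v_{t_0}\to0$, the right side of \eqref{eq:energy} also bounds $\limsup_{t\uparrow T}V_t$. Letting $t_0\uparrow T$ shows that $V_t\to0$. Proposition \ref{prop:mix}(c) now gives the density $\rho$ and the equivalence.

We next identify $N^{-1}$. By It\^o's formula, $\varphi_{R_\tau}(y-m_t)=g(y)\calE_t(u^y)\Psi_t$. Comparison with \eqref{eq:bayes} gives
\[
\Psi_t\,\calE_t(\bar u)=\frac{\varphi_{R_\tau}(y-m_t)}{\varphi_{R_\tau}(y-\hat m_t)}=\exp\Big(\ip{Y_t}{R_\tau^{1/2}v_t}-\tfrac12V_t\Big).
\]
The right side tends to one in $\Pc_y$-probability, because $Y_t$ is bounded in $L^2$ and $V_t\to0$. Hence $\Psi_T=N^{-1}$ for almost every $y$.

By the chain rule for relative entropy, the first integral in \eqref{eq:quant} is at most
\[
\KL(\P\,|\,\Pb)=\frac12\E\int_0^T|\bar u_t|^2\df t\le c_0^2\,\calI .
\]
The second integral equals $\bar\E[N^{-p}]$. Under $\Pb$, the variable $N^{-1}$ is the stochastic exponential of a martingale whose bracket is at most $2c_0^2\calI$. This gives the stated bound. Finally,
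\[
|\ip{F(t,X_t)}{G(t,X_t)}|\le c_0\|R_\tau^{-1}\|^{1/2}\big(|Y_t|+V_t^{1/2}\big).
\]
The last claim follows by taking expectations and using \eqref{eq:energy0}. \qed

\section{Proof of Theorem \ref{thm:causal}}\label{sec:pf-causal}

We construct $F$ at random, as a sequence of small pulses that accumulate at $T$. The bridge starts to compensate for each pulse before it arrives, which a causal rule cannot do.

\paragraph{Step 1: the bridge.}
For $F\in C([0,T];H)$, the forecast $m_t=L_\tau X_t+\int_t^TL_{T-s}F(s)\df s$ has $D=0$. By Proposition \ref{prop:mix}(c), for almost every $y$ the bridge is the law given by the control
\begin{equation}\label{eq:ustar}
u^\star_t=K_\tau^*R_\tau^{-1}\Big(y-L_\tau X_t-\int_t^TL_{T-s}F(s)\df s\Big).
\end{equation}

\paragraph{Step 2: the pulses.}
As $\|R_t^{-1}\|\le\tr R_t^{-1}$, some coordinate vector $e$ satisfies $\int_0^Tt\ip{R_t^{-1}e}e\df t=\infty$. Assumption \ref{ass:basic}(iv) makes $L$ surjective. So $L_rL_r^*$ is invertible for $r$ in some interval $[0,\tau_0]$ with $0<\tau_0\le T$. On this interval $z_r=L_r^*(L_rL_r^*)^{-1}e$ is continuous, and $L_rz_r=e$.

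Put $\tau_n=2^{-n}\tau_0$ and $r_n=\ip{R_{\tau_n}^{-1}e}e$. Since $R_t^{-1}$ decreases in $t$, the sequence $r_n$ is nondecreasing and $\sum_n\tau_n^2r_n=\infty$. Therefore
\[
\frac43\sum_{n\ge1}\tau_n^2(r_n-r_{n-1})=\sum_{n\ge1}\tau_n^2(r_n-r_0)=\infty .
\]
Choose $\delta_n\downarrow0$ so slowly that the numbers $a_n=\delta_n^2\tau_n^2(r_n-r_{n-1})$ still have infinite sum. Let $\psi$ be continuous on $\R$, supported in $[1/2,1]$, with integral one. For $\theta\in[-1,1]^{\mathbb N}$ define
\[
F_\theta(t)=\sum_{n\ge1}\theta_n\delta_n\,\psi(\tau/\tau_n)\,z_\tau\quad(\tau\le\tau_0),\qquad F_\theta(t)=0\quad(\tau>\tau_0).
\]
This function is continuous on $[0,T]$. After multiplying all $\delta_n$ by a small constant, $\sup_t|F_\theta(t)|\le\varepsilon$ for every $\theta$.

\paragraph{Step 3: divergence.}
Fix $y$. Draw the $\theta_n$ independently and uniformly from $[-1,1]$. Given $\theta$, draw $X$ from the equation with drift $F_\theta$ and control $u=u^{F_\theta,y}$. Put $t_n=T-\tau_n$ and
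\[
E_n=\int_{t_{n-1}}^{t_n}|u_t-u_t^\star|^2\df t .
\]
The restriction of $F_\theta$ to $[0,t_n]$ does not involve $\theta_n$. By causality, neither does the functional $u_t$ for $t\le t_n$, nor the conditional law of $X|_{[0,t_n]}$ given $\theta$. Hence $\theta_n$ is independent of
\[
\mathcal G_n=\sigma\big(X|_{[0,t_n]},\,(\theta_j)_{j\ne n}\big).
\]
By \eqref{eq:ustar}, on $[t_{n-1},t_n]$ we have
\[
u_t-u^\star_t=h_t+\theta_n\,\delta_n\tau_nK_\tau^*R_\tau^{-1}e,
\]
where $h$ is $\mathcal G_n$-measurable. The coefficient of $\theta_n$ has squared norm $a_n$ in $L^2([t_{n-1},t_n];U)$, because $|K_\tau^*R_\tau^{-1}e|^2=\frac{\mathrm d}{\mathrm dt}\ip{R_\tau^{-1}e}e$.

Suppose that $a_n>0$. Given $\mathcal G_n$, the values of $\theta_n$ with $E_n\le\delta a_n$ lie in an interval of length at most $2\sqrt\delta$. So $\Pr(E_n\le\delta a_n)\le\sqrt\delta$. Apply Lemma \ref{lem:div} to the measure with mass $a_n$ at $t_n$, taking $\Xi_{t_n}=E_n/a_n$ at its atoms and $\Xi=1$ elsewhere. It gives $\sum_nE_n=\infty$ almost surely.

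By Lemma \ref{lem:dich}, for each $y$ and almost every $\theta$ the controls $u$ and $u^\star$ give singular laws. The set of pairs $(\theta,y)$ for which they do is measurable. Indeed, singularity means that $\E|\calE_t(u)-\calE_t(u^\star)|\to2$, and all these expectations can be computed on one Wiener space. By Fubini's theorem, almost every $\theta$ gives singularity for almost every $y$. \qed

\section{Proof of Theorem \ref{thm:flow}}\label{sec:pf-flow}

From now on Assumption \ref{ass:rd} holds, $m_t=\ip w{\Phi_\tau(X_t)}$ and $\Lambda=\sup|f'|$. Clearly $|m_t|\le C(1+|X_t|)$ and $m_t\to LX_T$ $\P$-a.s. The main estimate is an It\^o expansion along the deterministic flow, in the spirit of the It\^o--Alekseev--Gr\"obner formula \cite{HHJM}. Positivity of the heat semigroup makes its error terms proportional to $\kappa_\tau$, however small $\kappa_\tau$ is.

\begin{lemma}\label{lem:ito}
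Under $\P$ we have $\mathrm dD_t=\ip{\gamma_t}{\df W_t}+b_t\df t$, where $|\gamma_t|\le C\tau\kappa_\tau$ and $|b_t|\le C\kappa_\tau$.
\end{lemma}

\begin{proof}
\emph{The adjoint equation.} For $x\in H$ and $\tau\in[0,T]$, let $q$ solve
\[
q_s=S_sw+\int_0^sS_{s-r}\big[f'(\Phi_{\tau-r}(x))\,q_r\big]\df r,\qquad0\le s\le\tau,
\]
and put $q(\tau,x)=q_\tau$. Iterate this equation. Since $w\ge0$ and $S$ preserves positivity, the $j$-th term of the resulting series is bounded pointwise by $(\Lambda s)^jS_sw/j!$. Hence
\begin{equation}\label{eq:q}
|q_s(\xi)-S_sw(\xi)|\le(e^{\Lambda s}-1)\,S_sw(\xi).
\end{equation}
By dominated convergence in the same series, $q(\cdot,\cdot):[0,T]\times H\to H$ is continuous. It is also bounded.

\emph{A weighted Taylor bound.} For $\zeta\in H$ put $d_r=\Phi_r(x+\zeta)-\Phi_r(x)$. This solves the equation linearised along $\Phi_r(x)$, with a source term bounded pointwise by $Cd_r^2$. Duality with $q$ and \eqref{eq:q} give
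\[
\big|\ip w{d_\tau}-\ip{q(\tau,x)}\zeta\big|\le C\int_0^\tau a(r)\df r,\qquad a(r)=\int_0^\pi(S_{\tau-r}w)\,d_r^2\df\xi .
\]
The function $a$ is integrable, since $\|S_rw\|_\infty\le Cr^{-1/4}$. Pointwise in $\xi$ we have $|d_r|\le|S_r\zeta|+\Lambda\int_0^rS_{r-s}|d_s|\df s$. As $S_r1\le1$, the Cauchy--Schwarz inequality yields
\[
d_r^2\le2(S_r\zeta)^2+2\Lambda^2T\int_0^rS_{r-s}(d_s^2)\df s .
\]
Integrate this against $S_{\tau-r}w$. The last term becomes $2\Lambda^2T\int_0^ra(s)\df s$, and Gronwall's inequality gives
\begin{equation}\label{eq:taylor}
\big|\ip w{d_\tau}-\ip{q(\tau,x)}\zeta\big|\le C\int_0^\tau\!\!\int_0^\pi(S_{\tau-r}w)(S_r\zeta)^2\df\xi\df r .
\end{equation}

\emph{One time step.} Let $s<t<T$, $\delta=t-s$ and $\tau=T-t$. Take $x=\Phi_\delta(X_s)$ and $\zeta=\int_s^tS_{t-r}\one_O\df W_r$. Then $m_s=\ip w{\Phi_\tau(x)}$, and $\zeta$ is independent of $\calF_s$. Since $\tr Q_\delta\le C\delta^{1/2}$, the mild formula and Gronwall's inequality give
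\[
\E\big[|X_t-x-\zeta|\,\big|\,\calF_s\big]\le C\delta^{5/4}.
\]
By \eqref{eq:kernel},
\[
\E(S_r\zeta)(\xi)^2=\int_0^\delta\!\!\int_Op_{r+r'}(\xi,\xi')^2\df\xi'\df r'\le r^{-1/2}\int_0^\delta S_{r+r'}\one_O(\xi)\df r' .
\]
The right side of \eqref{eq:taylor} thus has expectation at most $C\int_0^\delta\ip{S_{\tau+r'}w}{\one_O}\df r'$, and $\ip{S_rw}{\one_O}\le\sqrt\pi\,\kappa_r$. As $\Phi_\tau$ is Lipschitz, we conclude that
\begin{equation}\label{eq:step}
\E\Big[\big|m_t-m_s-\ip{q(\tau,x)}\zeta\big|\,\Big|\,\calF_s\Big]\le C\int_s^t\kappa_{T-r}\df r+C\delta^{5/4}.
\end{equation}

\emph{Passage to the limit.} Sum \eqref{eq:step} over a partition of a fixed interval $[s,t]$ and let the mesh tend to zero. The linear terms add up to a stochastic integral whose integrand converges boundedly to $\one_Oq(T-r,X_r)$. So the continuous adapted process
\[
M_t=m_t-m_0-\int_0^t\ip{\one_Oq(T-r,X_r)}{\df W_r}
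\]
satisfies $\E[|M_t-M_s|\mid\calF_s]\le C\int_s^t\kappa_{T-r}\df r$. Summing over dyadic partitions shows that $M$ has integrable variation. The two processes $\pm M_t-C\int_0^t\kappa_{T-r}\df r$ are continuous supermartingales of finite variation, so they are nonincreasing. Hence $\mathrm dM_t=b_t\df t$ with $|b_t|\le C\kappa_\tau$. Finally $\gamma_t=\one_O(q(\tau,X_t)-S_\tau w)$, and \eqref{eq:q} gives $|\gamma_t|\le C\tau\kappa_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
By Lemma \ref{lem:ito}, $m$ is a forecast. The lower bound in \eqref{eq:kernel}, applied on compact subintervals of $O$ and $J$, gives $R_r\ge ce^{-C/r}$. Therefore
\begin{equation}\label{eq:logR}
\int_0^T\frac{r^2\kappa_r^2}{R_r}\df r=2\int_0^Tr\ln\frac{R_T}{R_r}\df r<\infty .
\end{equation}
We have $V_t=R_\tau v_t^2$ and $|\bar u_t|=\kappa_\tau|v_t|$. By It\^o's formula,
\[
\mathrm dV_t=\Big(-|\bar u_t|^2+2v_tb_t+\frac{|\gamma_t|^2}{R_\tau}\Big)\df t+2v_t\ip{\gamma_t}{\df W_t}.
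\]
Under $\Pb$ the drift gains the term $2v_t\ip{\gamma_t}{\bar u_t}$, which is at most $C\tau|\bar u_t|^2$. Also $2v_tb_t\le\frac14|\bar u_t|^2+C$. So there is a $t_0<T$ such that, on $[t_0,T)$ and under both $\P$ and $\Pb$,
\[
V_t+\frac12\int_{t_0}^t|\bar u_s|^2\df s-C\int_{T-t}^{T-t_0}\Big(1+\frac{r^2\kappa_r^2}{R_r}\Big)\df r
\]
is a continuous local supermartingale. By \eqref{eq:logR} it is bounded below, so it has a finite limit almost surely. Hence, under both measures, $\int_0^T|\bar u_t|^2\df t<\infty$ and $V_t$ converges. The limit of $V_t$ is zero, because $|\bar u_t|^2=V_t\kappa_\tau^2/R_\tau$ and $\int_0^T\kappa_r^2R_r^{-1}\df r=\infty$. Proposition \ref{prop:mix}(c) applies.
\end{proof}

\section{Proofs of Theorems \ref{thm:linear} and \ref{thm:picard}}\label{sec:pf-linear}

We compare a given control with the control $u^y$ of Theorem \ref{thm:flow}. The following lemma, proved in Section \ref{sec:atoms}, says that under the bridge a nonlinear functional of $X_T$ cannot agree with an affine one on a set of positive probability.

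\begin{lemma}\label{lem:atoms}
Under Assumption \ref{ass:rd}, almost every $y$ has the following property. For every $c\in H$ and every $\phi\in C^2(\R)$ that is affine on no interval, the law of $\ip w{\phi\circ X_T}-\ip c{X_T}$ under $\Ps_y$ has no atoms.
\end{lemma}

Fix a $y$ with this property for which also $\P^y\sim\Ps_y$ and, $\P^y$-a.s., $V_t\to0$ and $X_t\to X_T$. By Theorem \ref{thm:flow}, almost every $y$ qualifies. Both proofs are carried out under $\P^y$. They use the identity
\begin{equation}\label{eq:tonelli}
\int_0^T\frac{r^{2n+2}\kappa_r^2}{R_r^2}\df r=(2n+2)\int_0^Tr^{2n+1}\big(R_r^{-1}-R_T^{-1}\big)\df r,\qquad n\ge0,
\end{equation}
which follows from Tonelli's theorem.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Step 1: the residual is asymptotically independent of $X_T$.} Put
\[
\chi_t=R_\tau^{-1/2}(y-m_t)=Y_t-R_\tau^{1/2}v_t .
\]
Fix $s<T$. By \eqref{eq:Y} and $V_t\to0$, the variable $\chi_t$ differs from $-R_\tau^{1/2}\int_s^tR_{T-r}^{-1}K_{T-r}\df W_r^y$ by a term that tends to zero. This Wiener integral is independent of $\calF_s$ and asymptotically standard normal. Since $X_s\to X_T$, it follows that $(\chi_t,X_T)$ converges in law to $(\chi,X_T)$, where $\chi$ is standard normal and independent of $X_T$.

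\emph{Step 2: the error of a linear guide.} Let $u$ be as in \eqref{eq:linear}, and write $w_t=S_\tau w+\tau c_t$ with $c_t$ bounded in $H$. Put $\Theta_c=\ip w{f\circ X_T}-\ip c{X_T}$. The mild formula for $\Phi$ gives, almost surely,
\[
m_t=\ip{S_\tau w}{X_t}+\tau\big(\ip w{f\circ X_T}+o(1)\big).
\]
Hence
\[
\ip{w_t}{X_t}=y-R_\tau^{1/2}\chi_t-\tau(\Theta_{c_t}+\epsilon_t),\qquad\epsilon_t\to0\ \text{a.s.}
\]
Let $n_t$ be the unit vector $\one_OS_\tau w/\kappa_\tau$, so that $u^y_t=\kappa_\tau R_\tau^{-1/2}\chi_tn_t$. With $\lambda_t=R_\tau\ip{n_t}{\eta_t}/\kappa_\tau$ and $\nu_r=rR_r^{-1/2}$, we find
\[
\ip{n_t}{u^y_t-u_t}=\frac{\kappa_\tau}{R_\tau^{1/2}}\Big[(1+\lambda_t)\chi_t+\lambda_t\nu_\tau(\Theta_{c_t}+\epsilon_t)+\text{a deterministic term}\Big].
\]
For all real $\lambda$ we have $(1+\lambda)^2+\lambda^2\nu^2\ge\nu^2/(1+\nu^2)$. Normalising the two coefficients therefore gives
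\begin{equation}\label{eq:lower}
|u^y_t-u_t|^2\ge\frac{\kappa_\tau^2}{R_\tau}\,\frac{\nu_\tau^2}{1+\nu_\tau^2}\;\Xi_t,\qquad
\Xi_t=\big(a_t\chi_t+a_t'(\Theta_{c_t}+\epsilon_t)+a_t''\big)^2,
\end{equation}
where $a_t,a_t',a_t''$ are deterministic and $a_t^2+(a_t')^2=1$.

\emph{Step 3: $\Xi$ satisfies the hypothesis of Lemma \ref{lem:div}.} If it does not, there are $t_j\uparrow T$, $\delta_j\downarrow0$ and $p>0$ with $\P^y(\Xi_{t_j}\le\delta_j)\ge p$. The random terms in $\Xi_{t_j}$ are tight, so $a''_{t_j}$ is bounded. Along a subsequence, $(a_{t_j},a'_{t_j},a''_{t_j})\to(a,a',a'')$ and $c_{t_j}\to c$ weakly in $H$. Then $\Theta_{c_{t_j}}\to\Theta_c$ almost surely. By Step 1 and the portmanteau theorem, $a\chi+a'\Theta_c+a''$ vanishes with probability at least $p$. If $a\ne0$, this contradicts the independence of the normal variable $\chi$ from $X_T$. If $a=0$, then $a'=\pm1$, and it contradicts Lemma \ref{lem:atoms}.

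\emph{Step 4: the deterministic factor in \eqref{eq:lower} is not integrable.} Suppose that it is. For small $r$, define $r'>r$ by $R_{r'}=2R_r$. On $[r,r']$ we have $\nu_s^2\ge\nu_r^2/2$. Therefore
\[
\int_r^{r'}\frac{\kappa_s^2}{R_s}\,\frac{\nu_s^2}{1+\nu_s^2}\df s\ge\frac{\nu_r^2}{2+\nu_r^2}\,\ln2 .
\]
As $r\downarrow0$, also $r'\downarrow0$, so the left side tends to zero. Hence $\nu$ is bounded, and $\int_0^T\kappa_r^2\nu_r^2R_r^{-1}\df r<\infty$. By \eqref{eq:tonelli} with $n=0$, this contradicts $\calI=\infty$.

Lemma \ref{lem:div} now gives $\int_0^T|u^y_t-u_t|^2\df t=\infty$ $\P^y$-a.s. By Lemma \ref{lem:dich}, $\P^u$ is singular to $\P^y$, and hence to $\Ps_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:picard}]
Put $e^n_r(x)=\Phi_r(x)-\Phi^n_r(x)$. Then
\[
e_r^0(x)=\int_0^rS_{r-s}F(\Phi_s(x))\df s,\qquad e_r^{n+1}(x)=\int_0^rS_{r-s}\big[h_s\,e^n_s(x)\big]\df s,
\]
where $h_s=\int_0^1f'(\Phi^n_s(x)+\theta e^n_s(x))\df\theta$. This function is bounded by $\Lambda$, and it converges in $H$ to $f'\circ x_*$ as $(s,x)\to(0,x_*)$. By induction, $|e_r^n(x)|\le C_nr^{n+1}$ for all $x$, and
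\[
r^{-n-1}e^n_r(x)\to\frac{\phi\circ x_*}{(n+1)!}\quad\text{in }H\text{ as }(r,x)\to(0,x_*),\qquad\phi=(f')^nf .
\]
The squared distance between the controls of $\P^y$ and $\P_{n,y}$ is
\begin{equation}\label{eq:picdist}
\int_0^T\frac{\kappa_\tau^2}{R_\tau^2}\,\ip w{e^n_\tau(X_t)}^2\df t .
\end{equation}
If \eqref{eq:tonelli} is finite, then \eqref{eq:picdist} is bounded on all paths, and Lemma \ref{lem:dich} gives equivalence.

Suppose that \eqref{eq:tonelli} is infinite. The function $\phi$ is bounded and analytic. It is nonconstant: for $n=0$ this is assumed, and for $n\ge1$ we have $\phi\not\equiv0$, while $\inf|\phi|=0$ because $f$ is bounded. So $\phi$ is affine on no interval. By Lemma \ref{lem:atoms}, $\ip w{\phi\circ X_T}\ne0$ almost surely. Hence \eqref{eq:picdist} is infinite $\P^y$-a.s., and Lemma \ref{lem:dich} gives singularity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:atoms}}\label{sec:atoms}

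We use the approximate controllability of the heat equation with a bounded potential, see \cite{FPZ}: if $h\in L^\infty((0,T)\times(0,\pi))$, then the terminal values $x_T$ of
\begin{equation}\label{eq:control}
\dot x_t=Ax_t+h_tx_t+\one_Oa_t,\qquad x|_{t=0}=0,
\end{equation}
are dense in $H$ as $a$ ranges over $\mathcal H=L^2((0,T)\times O)$. We combine it with the fact that a gradient vanishes almost everywhere on a level set, as in the criterion of Bouleau and Hirsch \cite{BH}.

\paragraph{Step 1: a parametrisation of the bridge.}
The stochastic convolution $Z_t=\int_0^tS_{t-s}\one_O\df W_s$ is a Gaussian element of $\mathcal C=C([0,T]\times[0,\pi])$. For $z\in\mathcal C$, let $x(z)$ solve
\[
x_t=S_tx_0+\int_0^tS_{t-s}F(x_s)\df s+z_t ,
\]
and put $\Gamma(z)=x_T(z)$. Then $X_T=\Gamma(Z)$. The implicit function theorem, applied to $x_t-S_tx_0$ in $\mathcal C$, shows that $\Gamma:\mathcal C\to C[0,\pi]$ is continuously differentiable. For $a\in\mathcal H$ define $\tilde a\in\mathcal C$ by $\tilde a_t=\int_0^tS_{t-s}\one_Oa_s\df s$. Then $\Gamma'(z)\tilde a$ is the terminal value of \eqref{eq:control} with $h=f'\circ x(z)$.

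Let $a^0,a^1,\dots$ be an orthonormal basis of $\mathcal H$ in which $a^0$ is a positive constant. By the comparison principle,
\[
\ip w{\Gamma'(z)\tilde a^0}\ge e^{-\Lambda T}\ip w{\tilde a^0_T}>0\qquad\text{for all }z .
\]
So $s\mapsto\ip w{\Gamma(z+s\tilde a^0)}$ is a diffeomorphism of $\R$. Its inverse $y\mapsto s_y(z)$ is jointly continuously differentiable in $(y,z)$. Put $\Gamma_y(z)=\Gamma(z+s_y(z)\tilde a^0)$.

Write $Z=Z'+\zeta_0\tilde a^0$, where the $\zeta_j=\int_0^T\ip{a^j_t}{\df W_t}$ are independent standard normal variables. Then $Z'$ is independent of $\zeta_0$. Changing variables from $\zeta_0$ to $LX_T$ shows that $(Z',LX_T)$ has a positive density with respect to the product of the law of $Z'$ and Lebesgue measure. Also $X_T=\Gamma_{LX_T}(Z')$. Hence, for almost every $y$, the law of $X_T$ under $\Ps_y$ is absolutely continuous with respect to the law of
\[
\mathsf X=\Gamma_y(Z').
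\]
It remains to prove the assertion for $\mathsf X$, with $y$, $c$ and $\phi$ arbitrary.

\paragraph{Step 2: gradients on level sets.}
Let $\Theta:C[0,\pi]\to\R$ be continuously differentiable, with derivative represented by $\nabla\Theta(x)\in H$, and let $\ell\in\R$. We claim that
\begin{equation}\label{eq:level}
\nabla\Theta(\mathsf X)\in\R w\qquad\text{almost surely on }\{\Theta(\mathsf X)=\ell\}.
\end{equation}
For $j\ge1$, the variable $\zeta_j$ is independent of $Z'-\zeta_j\tilde a^j$. On any line in the direction $\tilde a^j$, the points at which $\Theta\circ\Gamma_y$ equals $\ell$ and has nonzero derivative are isolated, hence countable. By Fubini's theorem, almost surely on $\{\Theta(\mathsf X)=\ell\}$,
\[
\ip{\nabla\Theta(\mathsf X)}{\Gamma_y'(Z')\tilde a^j}=0\qquad\text{for all }j\ge1 .
\]
Now $\Gamma_y'(z)\tilde a=\Pi\,\Gamma'(\bar z)\tilde a$, where $\bar z=z+s_y(z)\tilde a^0$ and $\Pi$ is the bounded projection of $H$ onto $w^\perp$ along $\Gamma'(\bar z)\tilde a^0$. By approximate controllability, the vectors $\Gamma_y'(z)\tilde a^j$, $j\ge1$, span a dense subspace of $w^\perp$ for every $z$. This proves \eqref{eq:level}.

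\paragraph{Step 3: conclusion.}
Let $B=\{\ip w{\phi\circ\mathsf X}-\ip c{\mathsf X}=\ell\}$. Choose a compact interval $J'\subset J$ of positive length. Let $\psi$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. We apply \eqref{eq:level} three times. Each conclusion holds almost surely on $B$.

First, $w\,(\phi'\circ\mathsf X)-c\in\R w$. Pair this with the bounded function $\psi/w$, taken to be zero outside $J'$. As $\int\psi=0$, we get $\ip\psi{\phi'\circ\mathsf X}=\ip{\psi/w}c$, which is a deterministic number.

Second, \eqref{eq:level} for $\Theta(x)=\ip\psi{\phi'\circ x}$ gives $\psi\,(\phi''\circ\mathsf X)\in\R w$. This function vanishes on $J\setminus J'$, where $w>0$, so it is zero. By continuity, $\phi''$ vanishes on the interval $\mathsf X(J')$. That interval must be a point, and so $\ip\psi{\mathsf X}=0$.

Third, \eqref{eq:level} for $\Theta(x)=\ip\psi x$ gives $\psi\in\R w$. This is false, since $\psi$ changes sign. Hence $B$ is a null set. \qed

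\section{Discussion and future work}

For bounded Lipschitz nonlinearities, the integral \eqref{eq:I} marks the exact range of the guided process of \cite{PMV}. Beyond it a guide that works for all such nonlinearities has to anticipate them. In the reaction-diffusion model with nowhere affine $f$, tuning a linear auxiliary process of the form \eqref{eq:aux} does not achieve this.

\paragraph{Several sensors.}
Theorems \ref{thm:upper} and \ref{thm:causal} allow any finite number of observations. Theorem \ref{thm:flow} uses a single nonnegative sensor, through the pointwise bound \eqref{eq:q}. With several remote sensors $R_t$ may be very ill-conditioned, and we do not know whether the gain $L_\tau^*R_\tau^{-1}$ must then be corrected as well.

\paragraph{General affine guides.}
Theorem \ref{thm:linear} requires $|w_t-S_\tau w|\le C\tau$, which provides the weak compactness in its proof. We have not treated affine guides that violate this bound, such as those that may arise from unbounded perturbations of $A$.

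\end{document}
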